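\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Trading Antennas for Pulses in Spatial Compressive Sensing for MIMO Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far multiple pulses can reduce the number of elements of a
multiple-input multiple-output (MIMO) radar. There are $M$ transmitters,
$N$ receivers, and $K$ targets on a grid of $G$ directions. The target
powers are unknown but within a factor of two of each other. The gains
fluctuate independently across targets and pulses, and the noise power is
$\sigma^2$. Fix an order $2q$ at which the cumulant of the gains is
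non-zero. We show that a random array with $M,N\gtrsim\log^2G$ and
$MN\gtrsim K^{1/(2q)}\log^2G$ localizes any fixed scene, with error
probability at most $1/G$, from order
$(1+(K+\sigma^2)/(MN))^{2q}\log G$ pulses. The main result is a matching
lower bound for every array and every estimator. It holds when
$K\gtrsim MN$ and $K\gtrsim(MN)^{2q-2}\log K$, provided that a fixed share
of the received power is Gaussian, as it is for Rician targets. For such
targets, the optimal number of pulses is thus determined up to constants,
outside polylogarithmic windows around $K=(MN)^2,(MN)^4,\ldots$, and it
jumps polynomially across each window. In particular, when $G$ is
polynomial in $K$ and $\sigma^2\le K$, the least number of elements is
$K^{1/4+o(1)}$ with $K$ pulses, is still $K^{1/4+o(1)}$ with $K^2$ pulses,
and is $K^{1/8+o(1)}$ with $K^3$ pulses.
\end{abstract}

\begin{IEEEkeywords}
MIMO radar, random arrays, multiple measurement vectors, cumulants, sample
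complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{radar} designer can spend two resources on direction
finding: antenna elements and dwell time. A colocated MIMO radar economizes
on the first, since $M$ transmitters and $N$ receivers synthesize $MN$
virtual elements. Spatial compressive sensing economizes further by
scattering the elements at random over a large aperture.

Rossi, Haimovich and Eldar \cite{RHE} studied this architecture for $K$
targets on a grid of $G$ directions. Their conditions are
$MN\gtrsim K^2\log^2G$ for uniform recovery and, building on \cite{HRS},
$MN\gtrsim K\log^2G$ for non-uniform recovery. Both concern a single pulse.
Their signal model, however, has $P$ pulses with independently fluctuating
gains, and their simulations show that several pulses permit a markedly
smaller array. They leave the size of this saving open.

Fluctuation is known to allow more targets than sensors. With $D$ sensors,
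covariance methods can identify on the order of $D^2$ uncorrelated sources
\cite{PV15}. Fengler \emph{et al.} \cite{FHJC} gave finite-sample
guarantees near this limit for matrices with independent random columns.
Ramesh, Murthy and Tyagi \cite{RMT} found the optimal number of snapshots,
of order $(K/D)^2\log G$, when a new random matrix is drawn for every
snapshot. An antenna array is not redrawn, and this matters: its covariance
holds at most $D^2$ real numbers, however long the dwell.

For non-Gaussian sources, cumulants of order $2q$ create a larger co-array,
with up to order $D^{2q}$ elements \cite{CAFC,PV12}. These counts describe
what is identifiable from exact statistics. They do not say how many pulses
are necessary, or whether an estimator that uses the full likelihood could
work with far fewer. The closest lower bounds that we know come from other
problems. Anderson \emph{et al.} \cite{ABGRV} give an exponential bound for
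independent component analysis in low dimension. In orbit estimation
\cite{BNR,APS}, the lowest moment that identifies the signal governs the
sample complexity as the noise grows in a problem of fixed size. Our lower
bound rests on the same moment-matching principle. Here, though, the
dependence on $K$ and $MN$ is the object of study, and thermal noise may be
absent.

This work makes two contributions. First, we show that the random array of
\cite{RHE} needs only $MN\gtrsim K^{1/(2q)}\log^2G$ for a fixed scene, when
it is combined with a cumulant detector of order $2q$. At low noise and for
$K\ge MN$, the cost is order $(K/(MN))^{2q}\log G$ pulses. Second, we prove
that no array and no estimator can lower this cost by more than a constant
factor once $K$ exceeds the size of the preceding co-array by a logarithmic
factor. The rate for $q=1$ has the form found in \cite{RMT}. To our
knowledge, matching bounds were not known for any $q\ge2$, even for
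unstructured matrices. All results assume on-grid targets of comparable
power. The lower bound also assumes that a fixed share of the received
power is Gaussian.

Section \ref{s:model} sets up the model and Section \ref{s:det} describes
the detector. Section \ref{s:guar} states the guarantees and the lower
bound. Section \ref{s:trade} evaluates the tradeoff, and Section
\ref{s:conc} concludes. Proofs are collected in the Appendix.

Regarding notation, $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ stand for
conjugate, transpose and conjugate transpose. We write $\|\cdot\|_F$ for the
Frobenius norm, $\mb W^{\otimes r}$ for a Kronecker power, and $\succeq$ for
the semidefinite order. The letters $C$ and $c$ denote large and small
positive constants, which may change between occurrences. They depend only
on $q$, on the law of the gains, and on the number $\nu$ in
(\ref{e:share}).

\section{System Model}\label{s:model}

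\subsection{MIMO Radar Model}

We use the geometry and the grid of \cite[Sec.~IV-D]{RHE}. The normalized
element positions are $\xi_1,\ldots,\xi_M$ and $\zeta_1,\ldots,\zeta_N$.
After a known phase is removed from each channel, the steering vector of
cell $g\in\{0,\ldots,G-1\}$ has entries
\begin{equation}
\mb a_g(m,n)=\exp\big(j2\pi g(\xi_m+\zeta_n)\big).
\end{equation}
These vectors are the columns of $\mb A$. In the \emph{random array}, all
positions are independent and uniform on $[-\frac12,\frac12]$. The array is
the same for all pulses.

The matched filter outputs for pulse $p=1,\ldots,P$ are
\begin{equation}\label{e:model}
\mb y_p=\sum_{k=0}^{G-1}\sqrt{\gamma_k}\,x_{k,p}\,\mb a_k+\mb e_p .
\end{equation}
The noise vectors $\mb e_p\sim\mathcal{CN}(\mb 0,\sigma^2\mb I)$, with
$\sigma\ge0$, and the gains $x_{k,p}$ are all independent. Each gain is a
copy of a circularly symmetric variable $x$ with $\E|x|^2=1$ and finite
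moments of all orders. The law of $x$ is known.

Let $\kappa_q$ be the joint cumulant of $q$ copies of $x$ and $q$ copies of
$x^*$. It is real, and $\kappa_1=1$. As formal power series,
\begin{equation}\label{e:cgf}
\log\sum_{r\ge0}\frac{\E|x|^{2r}}{(r!)^2}t^r
=\sum_{q\ge1}\frac{\kappa_q}{(q!)^2}t^q .
\end{equation}
We write $x=\sqrt\rho\,x_0+x_1$, where $x_0\sim\mathcal{CN}(0,1)$ and $x_1$
is independent of $x_0$ and circularly symmetric. The choice $\rho=0$ is
always possible.

The leading example is $x_1=\sqrt{1-\rho}\,e^{j\varphi}$ with a uniform
phase. It gives Gaussian (Swerling II) gains for $\rho=1$, \emph{Rician}
gains for $0<\rho<1$, and the unit-modulus gains simulated in \cite{RHE} for
$\rho=0$. In this example, the series inside the logarithm in
(\ref{e:cgf}) equals $e^{\rho t}\prod_l(1+4(1-\rho)t/z_l^2)$, where $z_l$
are the positive zeros of the Bessel function $J_0$. Hence
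$\kappa_q\neq0$ for all $q$ whenever $\rho<1$.

\subsection{Problem Formulation}

Let $2\le K<G$. A \emph{scene} is a vector $\gamma$ with exactly $K$
non-zero entries, each in $[1,2]$. An estimator knows $\mb A$, $K$ and
$\sigma$, observes $\mb y_1,\ldots,\mb y_P$, and must output the support of
$\gamma$. We denote by $\Err(\gamma,\mb A)$ its probability of error for a
given array.

A \emph{design} consists of an estimator and a probability law for $\mb A$,
which may be concentrated on one matrix. It is
\emph{$\varepsilon$-reliable} if
\begin{equation}\label{e:reliable}
\E_{\mb A}\Err(\gamma,\mb A)\le\varepsilon\quad\text{for every scene }\gamma .
\end{equation}
This is a non-uniform requirement, since the scene is fixed before the array
is drawn. A lower bound under (\ref{e:reliable}) therefore also applies to a
single array that must serve all scenes. Throughout,
$0<\varepsilon\le\frac12$ and
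\begin{equation}
D\triangleq MN,\quad \Gamma\triangleq K+\sigma^2,\quad
\Lambda\triangleq\log(G/\varepsilon).
\end{equation}
Up to a factor of two, $\Gamma$ is the power received in one channel.

\section{Multi-Pulse Localization Framework}\label{s:det}

Fix $q\ge1$ with $\kappa_q\ne0$, and let $M,N\ge2q$. The detector multiplies
the outputs of several subarrays, an idea that goes back to product arrays
\cite{BC}.

\subsection{Beamforming}

Form $2q$ subarrays that share no element, each with
$M'=\lfloor M/(2q)\rfloor$ transmitters and $N'=\lfloor N/(2q)\rfloor$
receivers. Let $\mathcal I_i$ be the set of channels of subarray $i$. Its
pattern and its output when steered to cell $g$ are
\begin{align}
\beta_i(h)&=\frac1{M'N'}\sum_{(m,n)\in\mathcal I_i}
 e^{j2\pi h(\xi_m+\zeta_n)},\\
z_{i,p}(g)&=\frac1{M'N'}\sum_{(m,n)\in\mathcal I_i}
 \mb a_g^*(m,n)\,\mb y_p(m,n).
\end{align}
The pattern is the product of a transmit factor and a receive factor. The
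output has variance
\begin{equation}\label{e:V}
V_i(g)=\sum_k\gamma_k|\beta_i(k-g)|^2+\frac{\sigma^2}{M'N'} .
\end{equation}
A tilde on $\beta_i$ or $z_{i,p}$ means that the quantity is conjugated if
$i>q$ and left unchanged otherwise.

\subsection{Cumulant Detection}

Let $\omega=e^{j\pi/q}$. From a block of $2q$ pulses, compute
\begin{equation}\label{e:U}
U(g)=\frac1{2q\kappa_q}\operatorname{Re}\prod_{i=1}^{2q}
\Big(\sum_{p=1}^{2q}\omega^p\,\tilde z_{i,p}(g)\Big).
\end{equation}
Up to normalization, this is Good's unbiased estimate of a joint cumulant
\cite{Good}. Divide the blocks into $B=\lceil8\log(2G/\varepsilon)\rceil$
batches of equal size, discarding any remainder, and average $U(g)$ within
each batch. Declare a target in cell $g$ if the median of the $B$ averages
exceeds $\frac12$. The cost is $O(PMNG)$ operations.

The other targets bias this statistic through
\begin{equation}\label{e:I}
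I(g)=\sum_{k\ne g}\gamma_k^q\prod_{i=1}^{2q}\tilde\beta_i(k-g).
\end{equation}

\begin{proposition}\label{p:det}
Fix an array and a scene. Suppose that $|I(g)|\le\frac14$ and $V_i(g)\le V$
for all $g$ and $i$, where $V\ge1$. If $P\ge CV^{2q}\Lambda$, then the
detector has $\Err(\gamma,\mb A)\le\varepsilon/2$.
\end{proposition}
\begin{proof} Given in Appendix A. \end{proof}

\section{Recovery Guarantees}\label{s:guar}

\subsection{Statistics of the Subarray Patterns}

Both (\ref{e:V}) and (\ref{e:I}) arise by averaging a trigonometric
polynomial over one group of element positions after another. The next lemma
describes one such step. Norms are taken on $[0,1]$, and $\hat F$ denotes
the sequence of coefficients of $F$.

\begin{lemma}\label{l:avg}
Let $F(t)=\sum_{0<|h|<G}\hat F(h)e^{j2\pi ht}$. Let $t_1,\ldots,t_n$ be
independent and uniform modulo one, and put
$\bar F(t)=\frac1n\sum_lF(t+t_l)$. With probability at least
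$1-\varepsilon/(16qG)$,
\begin{align}
&\max_{0<|h|<G}\Big|\frac1n\sum_le^{j2\pi ht_l}\Big|
 \le C\sqrt{\frac\Lambda n},\label{e:a}\\
&\|\bar F\|_\infty\le C\sqrt{\frac\Lambda n}\,\|F\|_2
 +C\frac\Lambda n\|F\|_\infty,\label{e:b}\\
&\|\bar F\|_2\le C\Big(\frac1{\sqrt n}+\frac\Lambda n\Big)\|F\|_2
 +C\sqrt{\frac\Lambda n}\,\|\hat F\|_\infty .\label{e:c}
\end{align}
\end{lemma}
\begin{proof} Given in Appendix B. \end{proof}

\subsection{Uniform Recovery}

The peak sidelobe bound (\ref{e:a}) already yields one array that serves all
scenes.

\begin{theorem}[Uniform guarantee]\label{t:unif}
Let $\kappa_q\ne0$ and $M,N\ge2q$, and suppose that
\begin{equation}
MN\ge CK^{1/q}\Lambda^2,\quad
P\ge C\Big(1+\frac{\Gamma\Lambda^2}{MN}\Big)^{2q}\Lambda .
\end{equation}
With probability at least $1-\varepsilon$, the random array is such that the
detector has $\Err(\gamma,\mb A)\le\varepsilon$ for every scene.
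\end{theorem}
\begin{proof} Given in Appendix C. \end{proof}

\subsection{Non-uniform Recovery}

For a fixed scene, the terms of (\ref{e:I}) partly cancel. This halves the
exponent of $K$.

\begin{theorem}[Non-uniform guarantee]\label{t:non}
Let $\kappa_q\ne0$ and $M,N\ge\max\{2q,\Lambda^2\}$, and suppose that
\begin{equation}\label{e:non}
MN\ge CK^{1/(2q)}\Lambda^2,\quad
P\ge C\Big(1+\frac{\Gamma}{MN}\Big)^{2q}\Lambda .
\end{equation}
Then the random array with the detector of Section \ref{s:det} is
$\varepsilon$-reliable.
\end{theorem}
\begin{proof} Given in Appendix D. \end{proof}

The first condition in (\ref{e:non}) has the form of the non-uniform
condition in \cite{RHE}, with $K^{1/(2q)}$ in place of $K$. The targets may
occupy any cells, including adjacent ones.

\subsection{A Lower Bound for All Arrays}

The pulse count in (\ref{e:non}) grows quickly with $q$. We now show that
this is not a defect of the detector or of the random array. We assume that,
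for a fixed $\nu>0$,
\begin{equation}\label{e:share}
\rho K+\sigma^2\ge\nu\,\Gamma .
\end{equation}
For Gaussian and Rician gains this holds with $\nu=\rho$ at every noise
level, including $\sigma=0$. For any law of the gains, it holds with
$\nu=\frac12$ when $\sigma^2\ge K$.

\begin{theorem}[Lower bound]\label{t:low}
Assume (\ref{e:share}) and $\varepsilon\le10^{-4}$. Consider any
$\varepsilon$-reliable design for the model (\ref{e:model}), where $\mb A$
may be any complex $D\times G$ matrix whose columns have squared norm $D$.\\
1) For every $q\ge1$, if
\begin{equation}\label{e:range}
\Gamma\ge CD\quad\text{and}\quad K\ge CD^{2q-2}\log K,
\end{equation}
then
\begin{equation}\label{e:low}
P\ge c\Big(\frac\Gamma D\Big)^{2q}\log\frac1\varepsilon .
\end{equation}
2) If the gains are Gaussian, then $K<CD^2\log K$, whatever the value of
$P$.
\end{theorem}
\begin{proof} Given in Appendix E. \end{proof}

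Part 2 extends the familiar covariance count to randomized arrays, at the
price of a logarithm. Part 1 is the main result. Its proof moves one target
to another cell while slightly adjusting the powers of the remaining
targets. Under (\ref{e:range}), there are enough of these to cancel the
effect of the move on all statistics of order below $2q$, to the required
accuracy. The adjustment must meet two further requirements. It must not
inflate the statistics of higher order. It must also nearly preserve a prior
on scenes that is chosen without knowledge of the array.

\section{The Tradeoff Between Elements and Pulses}\label{s:trade}

Taking $\varepsilon=1/G$ in Theorems \ref{t:non} and \ref{t:low} gives the
optimal number of pulses.

\begin{corollary}\label{c:pulses}
Assume (\ref{e:share}), $\kappa_q\ne0$, $G\ge10^4$,
$M,N\ge\max\{2q,4\log^2G\}$, $\Gamma\ge CMN$, and
\begin{equation}
C(MN)^{2q-2}\log K\le K\le c\,\frac{(MN)^{2q}}{\log^{4q}G}.
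\end{equation}
Let $P^\star$ be the least number of pulses for which some design with $M$
transmitters and $N$ receivers is $(1/G)$-reliable. Then
\begin{equation}
c\Big(\frac{\Gamma}{MN}\Big)^{2q}\log G\le P^\star\le
C\Big(\frac{\Gamma}{MN}\Big)^{2q}\log G,
\end{equation}
and the random array attains the upper bound.
\end{corollary}

For example, take Rician targets with $\sigma^2\le K$. As $K$ crosses
$(MN)^2$, the necessary number of pulses rises from about $K$ to about
$K^2$, up to logarithmic factors. The relation can also be solved for the
number of elements.

\begin{corollary}\label{c:elem}
Fix $a>0$ and a Rician law. Let $K\to\infty$ with $K<G\le K^{O(1)}$,
$\sigma^2\le K$ and $P=\lceil K^a\rceil$. The least value of $M+N$ among
$(1/G)$-reliable designs is $K^{\delta(a)/2+o(1)}$, where
\begin{equation}\label{e:delta}
\delta(a)=\min_{q\ge1}\max\Big\{\frac1{2q},\,1-\frac a{2q}\Big\}.
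\end{equation}
For Gaussian gains, the same holds with
$\delta(a)=\max\{\frac12,1-\frac a2\}$.
\end{corollary}
\begin{proof} Given in Appendix F. \end{proof}

Table \ref{tab} evaluates these formulas. For Rician targets, ranges in
which pulses replace elements alternate with plateaus. On a plateau, a
polynomial increase in dwell time leaves the exponent of the element count
unchanged. For Gaussian targets, the first plateau never ends.

\begin{table}[t]
\caption{Exponent of $K$ in the least $M+N$, with $P=K^a$ pulses}
\label{tab}
\centering
\begin{tabular}{c|c|c|c}
Range of $a$ & Rician & Order $2q$ used & Gaussian\\\hline
$(0,1]$ & $1/2-a/4$ & 2 & $1/2-a/4$\\
$[1,2]$ & $1/4$ & 2 & $1/4$\\
$[2,3]$ & $1/2-a/8$ & 4 & $1/4$\\
$[3,9/2]$ & $1/8$ & 4 & $1/4$\\
$[9/2,5]$ & $1/2-a/12$ & 6 & $1/4$\\
$[5,20/3]$ & $1/12$ & 6 & $1/4$
\end{tabular}
\end{table}

\section{Conclusions}\label{s:conc}

We have quantified the exchange of elements for pulses in spatial
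compressive sensing, for independently fluctuating on-grid targets of
comparable power. In the ranges of Corollary \ref{c:pulses}, a random MIMO
array with a cumulant detector uses the optimal number of pulses up to a
constant factor. No other measurement matrix with $MN$ rows and the same
column norms does better by more than such a factor. The right cumulant is
the lowest one whose co-array is larger than the number of targets.

Three questions remain open. The bounds do not match inside the
polylogarithmic windows between consecutive ranges. The uniform guarantee of
Theorem \ref{t:unif} is not shown to be optimal. Finally, the lower bound
does not cover gains without a Gaussian component when $\sigma^2\ll K$.

\section{Appendix}

\subsection{Proof of Proposition \ref{p:det}}

Let $Z_i=\sum_{p=1}^{2q}\omega^p\tilde z_{i,p}(g)$. Cumulants are
multilinear and add over independent summands. A joint cumulant of $l$ of
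the $Z_i$ therefore equals $\sum_p\omega^{pl}$ times the corresponding
single-pulse cumulant. This factor is $0$ for $1\le l<2q$ and is $2q$ for
$l=2q$. The moment-cumulant formula gives
\begin{align*}
\E\prod_iZ_i&=2q\operatorname{cum}(\tilde z_{1,1}(g),\ldots,\tilde z_{2q,1}(g))\\
&=2q\,\kappa_q\big(\gamma_g^q+I(g)\big).
\end{align*}
The noise does not contribute, because it is independent across subarrays.
Thus $\E U(g)\ge\frac34$ in occupied cells and $\E U(g)\le\frac14$ in empty
cells.

Each $Z_i$ is a weighted sum of independent centered gains and Gaussian
variables. Rosenthal's inequality gives $\E|Z_i|^{4q}\le CV^{2q}$, and
H\"older's inequality then gives $\E U(g)^2\le CV^{2q}$. If
$P\ge CV^{2q}\Lambda$, Chebyshev's inequality shows that each batch average
is within $\frac18$ of its mean with probability at least $\frac34$. By
Hoeffding's inequality, the median fails to be within $\frac18$ with
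probability at most $e^{-B/8}\le\varepsilon/(2G)$. A union bound over the
cells completes the proof.

\subsection{Proof of Lemma \ref{l:avg}}

Bound (\ref{e:a}) follows from Hoeffding's inequality and a union bound over
$h$.

For fixed $t$, the variables $F(t+t_l)$ are independent and centered. They
have variance $\|F\|_2^2$ and modulus at most $\|F\|_\infty$. Apply
Bernstein's tail bound at $8G$ equally spaced values of $t$. Since
$\|\bar F'\|_\infty\le2\pi G\|\bar F\|_\infty$, the maximum of $|\bar F|$
over these points is at least $\frac12\|\bar F\|_\infty$. This proves
(\ref{e:b}).

For (\ref{e:c}) we use the following consequence of Bousquet's inequality
\cite{Bous}. Let $X_1,\ldots,X_n$ be i.i.d.\ centered vectors in a Hilbert
space, with $\|X_l\|\le R$ and $\E|\langle X_l,f\rangle|^2\le v$ for all
unit vectors $f$. Then $Z=\|\sum_lX_l\|$ satisfies
\[
Z\le2\E Z+\sqrt{2nvu}+\tfrac43Ru
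\]
with probability at least $1-e^{-u}$. Take $X_l=F(\cdot+t_l)$. By Parseval's
identity we may use $R=\|F\|_2$ and $v=\|\hat F\|_\infty^2$, and
$\E Z\le\sqrt n\|F\|_2$. Setting $u=C\Lambda$ gives (\ref{e:c}).

\subsection{Proof of Theorem \ref{t:unif}}

Apply (\ref{e:a}) to the $4q$ groups of positions. With probability at least
$1-\varepsilon$, we have $|\beta_i(h)|\le C\Lambda/\sqrt D$ for all $i$ and
all $0<|h|<G$. On this event, every scene satisfies
\[
|I(g)|\le CK(\Lambda^2/D)^q,\quad V_i(g)\le C(1+\Gamma\Lambda^2/D).
\]
The claim follows from Proposition \ref{p:det}.

\subsection{Proof of Theorem \ref{t:non}}

Fix the scene. For each cell we apply Lemma \ref{l:avg} a total of $8q$
times, each time conditionally on the groups already averaged over. All
these applications succeed with probability at least $1-\varepsilon/2$.

\subsubsection{Bias}
Start with $F_0(t)=\sum_{k\ne g}\gamma_k^qe^{j2\pi(k-g)t}$. Then
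$\|F_0\|_2\le2^q\sqrt K$ and $\|F_0\|_\infty\le2^qK$. Obtain
$F_1,\ldots,F_{4q}$ by averaging in turn over the transmit group and the
receive group of each subarray, with positions negated for $i>q$. Each step
multiplies the coefficients by the corresponding pattern factor, so
$I(g)=F_{4q}(0)$.

Let $n_l$ be the size of the $l$-th group and
$\lambda_l=\min\{1,C\Lambda/n_l\}$. Then
\begin{align*}
\|F_l\|_2&\le\sqrt{\lambda_l}\,\|F_{l-1}\|_2,\\
\|F_l\|_\infty&\le\sqrt{\lambda_l}\,\|F_{l-1}\|_2+\lambda_l\|F_{l-1}\|_\infty .
\end{align*}
For $\lambda_l<1$ these follow from (\ref{e:a}) and (\ref{e:b}). For
$\lambda_l=1$ they hold because averaging does not increase either norm. Put
$\lambda=\prod_l\lambda_l\le(C\Lambda^2/D)^{2q}$. Induction gives
\[
|I(g)|\le4q\,2^q\sqrt{\lambda K}+2^q\lambda K,
\]
which is at most $\frac14$ under (\ref{e:non}).

\subsubsection{Variance}
Now start with $F_0(t)=\sum_{k\ne g}\sqrt{\gamma_k}\,e^{j2\pi(k-g)t}$.
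Average over the transmitters of subarray $i$ to get $F_1$, and then over
its receivers to get $F_2$. By (\ref{e:V}),
\[
V_i(g)=\gamma_g+\|F_2\|_2^2+\sigma^2/(M'N').
\]
Since $M\ge\Lambda^2$, bounds (\ref{e:c}) and (\ref{e:a}) give
\[
\|F_1\|_2^2\le C(K+\Lambda)/M,\quad\|\hat F_1\|_\infty^2\le C\Lambda/M .
\]
Since $N\ge\Lambda^2$, a second use of (\ref{e:c}) gives
$\|F_2\|_2^2\le C(K+\Lambda^2)/D$. Hence $V_i(g)\le C(1+\Gamma/D)$.
Proposition \ref{p:det} bounds the remaining error probability by
$\varepsilon/2$.

\subsection{Proof of Theorem \ref{t:low}}

We use only the cells in $S=\{0,\ldots,K\}$, and write $n=K+1$. By
(\ref{e:range}), $K$ exceeds any prescribed constant.

\subsubsection{Whitening}
For a given $\mb A$, put
\[
\mb\Sigma=\rho\sum_{k\in S}\mb a_k\mb a_k^H+\sigma^2\mb I,\qquad
\tau=\frac{D}{\rho n+\sigma^2}.
\]
If $\sigma=0$, then $\rho>0$, and we work in the span of these $\mb a_k$.
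Multiplying the data by $\mb\Sigma^{-1/2}$ loses no information. It replaces
$\mb a_k$ by $\mb w_k=\mb\Sigma^{-1/2}\mb a_k$. Write
$\mb W_k=\mb w_k\mb w_k^H$. By (\ref{e:share}) and (\ref{e:range}),
\begin{equation}\label{e:tau}
\tau\le D/(\nu\Gamma)\le\tfrac18 .
\end{equation}
The $D$ eigenvalues of $\sum_{k\in S}\mb a_k\mb a_k^H$ have mean $n$.
Concavity of $t\mapsto t/(\rho t+\sigma^2)$, taken to be $0$ at $t=0$, gives
$\sum_k\|\mb w_k\|^2\le n\tau$. Hence
\[
S'=\{k\in S:\|\mb w_k\|^2\le2\tau\}
\]
has at least $n/2$ elements.

\subsubsection{Distance along a path}
For distinct $g,g'\in S'$, an \emph{exchange} is a continuously
differentiable path $\gamma(s)$, $0\le s\le1$, with $\gamma_g=s$ and
$\gamma_{g'}=1-s$. The other powers in $S$ must stay in $[1,2]$, and those
outside $S'$ must be constant. The end points are scenes with different
supports. Let $p_s$ be the density of one whitened pulse, and define
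\begin{equation}\label{e:T}
\mb T_r(s)=\sum_{k\in S'}\dot\gamma_k\,\gamma_k^{r-1}\,\mb W_k^{\otimes r}.
\end{equation}

\begin{lemma}\label{l:path}
Let $J=2q$. For every exchange and every integer $P_0\ge1$,
\begin{multline}\label{e:path}
\big\|p_1^{\otimes P_0}-p_0^{\otimes P_0}\big\|_1\\
\le C\sup_s\Big(\sqrt{P_0}\sum_{r=1}^J\|\mb T_r\|_F
+P_0\,\tau^{J+1}\|\dot\gamma\|_1\Big).
\end{multline}
For Gaussian gains, the right side can be replaced by
$C\sqrt{P_0}\sup_s\|\mb T_1\|_F$.
\end{lemma}

\begin{proof}
The Gaussian part of a pulse has covariance at least
$\mb I-\rho\mb W_g-\rho\mb W_{g'}\succeq\frac12\mb I$. Thus $p_s$ is the
convolution of a probability measure with the density $\phi$ of
$\mathcal{CN}(\mb0,\frac12\mb I)$. Let $\Delta=\partial_z\partial_{z^*}$ for
$z\in\mathbb C$, and put
$L_kf(\mb y)=\Delta f(\mb y+z\mb w_k)|_{z=0}$. We claim that, for $k\in S'$
and $0<s<1$,
\begin{equation}\label{e:exp}
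\frac{\partial p}{\partial\gamma_k}
=\sum_{r=1}^Jb_r\gamma_k^{r-1}L_k^rp+R_k,\quad\|R_k\|_1\le C\tau^{J+1},
\end{equation}
where the numbers $b_r$ depend only on the law of $x$.

By the heat equation, the Gaussian part of gain $k$ contributes exactly
$\rho L_kp$. For the other part, let $p^{(k)}$ be the density of the pulse
with the term $\sqrt{\gamma_k}x_1\mb w_k$ removed. Consider the
$L^1$-valued function $F(z)=p^{(k)}(\cdot+z\mb w_k)$. By symmetry of $x_1$,
\[
L_k^rp=\E(\Delta^rF)(\sqrt{\gamma_k}x_1),\qquad r\ge0 .
\]
The density $p^{(k)}$ also has $\phi$ as a convolution factor. Hence every
derivative of $F$ of order $l\le2J+2$ has $L^1$ norm at most
$C\|\mb w_k\|^l$, for all $z$.

Define the formal series $\Psi(t)=\sum_r\E|x_1|^{2r}t^r/(r!)^2$ and
$\log\Psi(t)=\sum_rc_rt^r$. For a polynomial $Q$ in $z$ and $z^*$, circular
symmetry gives $\E Q(\sqrt\gamma x_1)=[\Psi(\gamma\Delta)Q](0)$.
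Differentiate in $\gamma$ and use $\Psi'=(\log\Psi)'\Psi$. If
$\deg Q\le2J+1$, the result is
\begin{equation}\label{e:poly}
\partial_\gamma\E Q(\sqrt\gamma x_1)
=\sum_{r=1}^Jrc_r\gamma^{r-1}\E(\Delta^rQ)(\sqrt\gamma x_1).
\end{equation}
Take $Q$ to be the Taylor polynomial of $F$ at zero, of degree $2J+1$. The
derivatives of $F-Q$ of order $l\le2J$ have norm at most
$C\tau^{J+1}|z|^{2J+2-l}$. Substituting $F-Q$ in either side of
(\ref{e:poly}) therefore gives a term of norm at most $C\tau^{J+1}$,
uniformly in $0<\gamma\le2$. On the left side, the factor $\gamma^{-1/2}$
from the chain rule is absorbed by $|z|^{2J+1}$. This proves (\ref{e:exp}),
with $b_1=\rho+c_1$ and $b_r=rc_r$ for $r\ge2$.

Next, a Gaussian integral gives
\[
\int\frac{\phi(\mb y+z\mb w_k)\phi(\mb y+z'\mb w_l)}{\phi(\mb y)}d\mb y
=e^{4\operatorname{Re}(z^*z'\mb w_k^H\mb w_l)} .
\]
Applying $\Delta^r$ in both $z$ and $z'$ at zero yields
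\[
\int(L_k^r\phi)(L_l^r\phi)/\phi=4^r(r!)^2|\mb w_k^H\mb w_l|^{2r}.
\]
Let $\mathcal L_r=\sum_k\dot\gamma_k\gamma_k^{r-1}L_k^r$. This operator
commutes with convolution, so the Cauchy--Schwarz inequality gives
\[
\int\frac{(\mathcal L_rp_s)^2}{p_s}\le\int\frac{(\mathcal L_r\phi)^2}{\phi}
=4^r(r!)^2\|\mb T_r\|_F^2 .
\]
By (\ref{e:exp}), $\partial_sp_s=hp_s+R$, where
$hp_s=\sum_rb_r\mathcal L_rp_s$ and
$\|R\|_1\le C\tau^{J+1}\|\dot\gamma\|_1$. Under $p_s$, the function $h$ has
mean zero and standard deviation at most $C\sum_r\|\mb T_r\|_F$. The product
rule gives
\[
\big\|\partial_sp_s^{\otimes P_0}\big\|_1
\le\E\Big|\sum_{p=1}^{P_0}h(\mb y_p)\Big|+P_0\|R\|_1 .
\]
Bounding the expectation by the standard deviation and integrating over $s$
proves (\ref{e:path}). For Gaussian gains $x_1=0$, so only the term $r=1$ is
present and $R=0$.
\end{proof}

\subsubsection{Construction of the path}
Our prior on the powers is $v+b\theta$. Here $v$ is uniform on
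$[\frac54,\frac74]^S$, and $\theta$ is independent of $v$ and has the
standard Gaussian law $\mu$ on $\mathbb R^S$. We set
\[
b=\frac{c_*}{2\sqrt{2\log(16n)}},\qquad
\Omega=\{\theta:b\|\theta\|_\infty\le c_*/2\},
\]
where $c_*\le\frac18$ is chosen below and depends only on $q$. Then
$\mu(\Omega)\ge\frac78$. The prior does not depend on $\mb A$.

\begin{lemma}\label{l:flow}
Assume (\ref{e:share}) and (\ref{e:range}). For every $\mb A$ there are a
set $\mathcal U\subset S'$ with $|\mathcal U|\ge n/4$, and a set
$\mathcal V$ with $\Pr(v\in\mathcal V)\ge\frac12$, with the following
property. Let $g,g'\in\mathcal U$ be distinct, let $v\in\mathcal V$, and let
$\mathcal G\subset\Omega$ satisfy $\mu(\mathcal G)\ge\frac34$. Then there is
an exchange with
\begin{equation}\label{e:short}
\sum_{r=1}^{2q}\|\mb T_r\|_F\le C\tau^q,\qquad\|\dot\gamma\|_1\le C/\tau,
\end{equation}
whose end points agree, outside $\{g,g'\}$, with $v+b\theta$ and
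$v+b\theta'$ for some $\theta,\theta'\in\mathcal G$.
\end{lemma}

\begin{proof}
For $q=1$, take $\mathcal U=S'$, allow every $v$, and keep the other powers
constant. Then (\ref{e:short}) follows from $\|\mb w_k\|^2\le2\tau$. Now let
$q\ge2$ and $J=2q$.

\emph{Step 1: balancing the targets.}
Let $\mathcal H_r$ be the real span of the $\mb W_k^{\otimes r}$, $k\in S'$,
with the Frobenius inner product. Its dimension is at most
$\min\{D^{2r},n\}$. Put $\mathcal H=\bigoplus_{r=1}^J\mathcal H_r$, and
define $\mb F_k:\mathbb R^J\to\mathcal H$ by
\[
\mb F_k(u_1,\ldots,u_J)=\tau^{-q}\big(u_r\mb W_k^{\otimes r}\big)_{r\le J}.
\]
With $\mb u(t)=(1,t,\ldots,t^{J-1})$, definition (\ref{e:T}) reads
\begin{equation}\label{e:TF}
\tau^{-q}(\mb T_r)_{r\le J}=\sum_k\dot\gamma_k\mb F_k\mb u(\gamma_k).
\end{equation}

We down-weight the targets that dominate some direction of $\mathcal H$.
This adapts the leverage reweighting of Cohen \emph{et al.} \cite{Cohen}.
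Let $\alpha=\alpha_0/\log K$, where the small constant $\alpha_0$ is fixed
after $c_*$, and let $\eta^2=\alpha/(8J4^J)$. For $t\in(0,1]^{S'}$, put
\[
\mb H=\mb I+\eta^2\sum_kt_k\mb F_k\mb F_k^T .
\]
Choose $t$ to minimize $\log\det\mb H-\alpha\sum_k\log t_k$. A minimizer
exists because this function tends to infinity when any $t_k\to0$. Let
$\mb E_k=\eta\sqrt{t_k}\,\mb H^{-1/2}\mb F_k$. The derivative of the
objective in $\log t_k$ is $\|\mb E_k\|_F^2-\alpha$. Therefore
\begin{equation}\label{e:E}
\mb H^{-1}+\sum_k\mb E_k\mb E_k^T=\mb I,\qquad\|\mb E_k\|_F^2\le\alpha,
\end{equation}
with $\|\mb E_k\|_F^2=\alpha$ whenever $t_k<1$.

The operator $\mb H$ is block diagonal in $r$. On the blocks $r<q$, bound
the trace of $\mb I-\mb H^{-1}$ by the dimension. On the other blocks, bound
it by the trace of $\mb H-\mb I$, and use
$\tau^{-q}\|\mb W_k^{\otimes r}\|_F\le2^J$. Together with (\ref{e:range}),
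this gives
\begin{equation}\label{e:trace}
\sum_k\|\mb E_k\|_F^2\le qD^{2q-2}+J4^J\eta^2n\le\alpha n/4 .
\end{equation}
So at most $n/4$ weights are below one, and
$\mathcal U=\{k\in S':t_k=1\}$ has at least $n/4$ elements.

\emph{Step 2: conditioning.}
We use the matrix Chernoff bound \cite{Tropp}. Consider independent positive
semidefinite matrices of size $d$ and norm at most $R$, whose sum has
expectation at least $\lambda\mb I$. Then the sum is at least
$\frac\lambda2\mb I$, except with probability $d\,e^{-\lambda/(8R)}$.

Apply this to the matrices $\mb E_k\mb u(v_k)\mb u(v_k)^T\mb E_k^T$,
together with $\lceil1/\alpha\rceil$ equal parts of $\mb H^{-1}$. All have
norm at most $C\alpha$, and $d\le Jn$. Monomials are linearly independent on
an interval, so $\E\,\mb u(v_k)\mb u(v_k)^T\succeq c\mb I$. By (\ref{e:E}),
the expected sum is at least $c\mb I$. For small $\alpha_0$, the sum itself
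is thus at least $c\mb I$ on a set $\mathcal V$ of probability at least
$\frac12$.

Fix $v\in\mathcal V$ and distinct $g,g'\in\mathcal U$. Put
$S''=S'\setminus\{g,g'\}$, $\mb f_k=\mb E_k\mb u(\gamma_k)$, and
\[
\mb B(\gamma)=\mb H^{-1}+\sum_{k\in S''}\mb f_k\mb f_k^T .
\]
Removing the two terms costs at most $C\alpha$ in norm. For a unit vector
$\mb z$, (\ref{e:E}) and the triangle inequality show that
$(\mb z^T\mb B(\gamma)\mb z)^{1/2}$ differs from its value at $v$ by at most
$C\max_{k\in S''}|\gamma_k-v_k|$. Hence we can fix $c_*$, depending only on
$q$, so that
\begin{equation}\label{e:B}
\mb B(\gamma)\succeq c\mb I\quad\text{if }
\max_{k\in S''}|\gamma_k-v_k|\le2c_* .
\end{equation}

\emph{Step 3: the compensating velocity.}
For such $\gamma$ and for $s\in[0,1]$, define
\begin{align*}
\mb z&=\mb B(\gamma)^{-1}\big(\mb E_g\mb u(s)-\mb E_{g'}\mb u(1-s)\big),\\
d_k&=-\sqrt{t_k}\,\mb f_k^T\mb z\qquad(k\in S''),
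\end{align*}
and $d_k=0$ for $k\notin S''$. By (\ref{e:E}) and (\ref{e:B}),
\begin{equation}\label{e:d}
\|\mb z\|^2\le C\alpha,\qquad\|d\|_2^2\le C\alpha .
\end{equation}
Suppose that an exchange has $\dot\gamma_k=d_k$ outside $\{g,g'\}$. Since
$t_g=t_{g'}=1$, the right side of (\ref{e:TF}) equals
\[
\eta^{-1}\mb H^{1/2}\Big(\mb B\mb z-\sum_{k\in S''}\mb f_k\mb f_k^T\mb z\Big)
=\eta^{-1}\mb H^{-1/2}\mb z .
\]
Its norm is at most $C\sqrt\alpha/\eta\le C$, which is the first bound in
(\ref{e:short}). Also $\|\dot\gamma\|_1\le C\sqrt K$. Since $K\ge D^2$,
(\ref{e:tau}) gives $\tau\le1/(\nu\sqrt K)$, and the second bound follows.

We also need the Jacobian of $d$ in $\gamma$. With
$\mb f_l'=\mb E_l\mb u'(\gamma_l)$,
\begin{align*}
\partial_l\mb z&=-\mb B^{-1}(\mb f_l'\mb f_l^T+\mb f_l\mb f_l'^T)\mb z,\\
\partial_ld_k&=-\sqrt{t_k}\big(1_{\{k=l\}}\mb f_k'^T\mb z
 +\mb f_k^T\partial_l\mb z\big).
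\end{align*}
By (\ref{e:E}),
$\sum_l\|\partial_l\mb z\|^2\le C\alpha\sum_l\|\mb E_l^T\mb z\|^2
\le C\alpha\|\mb z\|^2$. Using (\ref{e:E}) again for the sum over $k$,
\begin{equation}\label{e:jac}
\|\nabla d\|_F^2\le C\|\mb z\|^2+C\sum_l\|\partial_l\mb z\|^2\le C\alpha .
\end{equation}

\emph{Step 4: the flow nearly preserves the prior.}
Let $\chi$ be smooth, with $|\chi|\le2c_*$, $|\chi'|\le1$, and $\chi(t)=t$
for $|t|\le c_*$. Applying $\chi$ entrywise, define on $\mathbb R^S$ the
vector field
\[
X(\theta,s)=b^{-1}d\big(v+\chi(b\theta),s\big).
\]
It is smooth and bounded, with bounded Jacobian, so it generates
diffeomorphisms $\Phi_s$, $0\le s\le1$. By (\ref{e:d}), $b\theta$ moves by
at most $C\sqrt\alpha\le c_*/2$. A trajectory that starts in $\Omega$
therefore stays where $\chi$ is the identity. It defines an exchange that
satisfies (\ref{e:short}).

Liouville's formula gives
\[
\frac{d}{ds}\mu(\Phi_s\mathcal G)
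=\int_{\Phi_s\mathcal G}(\operatorname{div}X-\theta^TX)\,d\mu .
\]
Gaussian integration by parts, followed by (\ref{e:d}) and (\ref{e:jac}),
gives
\begin{align*}
\E(\operatorname{div}X-\theta^TX)^2
&=\E\|X\|^2+\E\operatorname{tr}\big((\nabla X)^2\big)\\
&\le C\alpha/b^2+C\alpha\le C\alpha_0 .
\end{align*}
For small $\alpha_0$ this is at most $\frac1{16}$. Then
$\mu(\Phi_1\mathcal G)\ge\frac34-\frac14=\frac12$, so $\Phi_1\mathcal G$
meets $\mathcal G$. The corresponding trajectory is the required exchange.
\end{proof}

\subsubsection{Proof of part 1}
Draw $(g,g')$ uniformly among ordered pairs of distinct cells in $S$, and
draw $v$ and $\theta$ from the prior. For $\theta\in\Omega$, form two scenes
from $v+b\theta$ by setting $(\gamma_g,\gamma_{g'})$ to $(0,1)$ and to
$(1,0)$. Let $\mathcal E$ be the sum of their two error probabilities, and
put $\mathcal E=0$ for $\theta\notin\Omega$.

These scenes are drawn independently of the array. By (\ref{e:reliable}),
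some $\mb A$ has $\E[\mathcal E\mid\mb A]\le2\varepsilon$. Apply Lemma
\ref{l:flow} to this matrix. For $n\ge8$, the event
$\{g,g'\in\mathcal U,\ v\in\mathcal V\}$ has probability at least
$\frac1{64}$. We can therefore fix $(g,g',v)$ in this event with
$\E_\theta\mathcal E\le2^7\varepsilon$. By Markov's inequality,
\[
\mathcal G=\{\theta\in\Omega:\mathcal E\le2^{10}\varepsilon\}
\]
has measure at least $\frac34$. The lemma supplies an exchange that
satisfies (\ref{e:short}). The error probabilities at its two end points sum
to at most $2^{11}\varepsilon$.

Let $P_0=\lfloor c\tau^{-2q}\rfloor$ with $c$ small. It is at least one,
because $\Gamma\ge CD$. By Lemma \ref{l:path} and (\ref{e:short}),
\[
\big\|p_1^{\otimes P_0}-p_0^{\otimes P_0}\big\|_1
\le C\big(\sqrt{P_0}\,\tau^q+P_0\tau^{2q}\big)\le1 .
\]
The overlap $\int\min(p_0^{\otimes P_0},p_1^{\otimes P_0})$ is thus at least
$\frac12$. Overlap is supermultiplicative under products and cannot decrease
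when pulses are discarded. For $P$ pulses it is therefore at least
$2^{-\lceil P/P_0\rceil}$. The two supports differ, so the overlap is a
lower bound on the sum of the two error probabilities. Hence
\[
P\ge P_0\big(\log_2(1/\varepsilon)-12\big).
\]
Since $\varepsilon\le10^{-4}<2^{-13}$, this and (\ref{e:tau}) give
(\ref{e:low}).

\subsubsection{Proof of part 2}
Let the gains be Gaussian, so that $\rho=1$, and suppose that
$K\ge CD^2\log K$. Then (\ref{e:tau}) holds. Repeat Steps 1--4 with $J=1$,
replacing the factor $\tau^{-q}$ in $\mb F_k$ by an arbitrary number
$\lambda>0$. The sum in (\ref{e:trace}) is now at most
$\dim\mathcal H_1\le D^2\le\alpha n/4$, for every $\lambda$. The
construction gives $\|\mb T_1\|_F\le C/\lambda$, with constants independent
of $\lambda$.

As in part 1, we obtain an exchange whose end points have error
probabilities summing to at most $2^{11}\varepsilon<\frac12$. By the last
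statement of Lemma \ref{l:path}, their overlap for $P$ pulses is at least
$1-C\sqrt P/\lambda$. Taking $\lambda$ large gives a contradiction.

\subsection{Proof of Corollary \ref{c:elem}}

For the upper bound, take a minimizing $q$ in (\ref{e:delta}), or $q=1$ for
Gaussian gains. For any $\eta>0$, the choice
$M=N=\lceil K^{\delta(a)/2+\eta}\rceil$ satisfies the hypotheses of Theorem
\ref{t:non} for large $K$.

For the lower bound, fix $0<\delta'<\delta(a)$ such that $1/\delta'$ is not
an even integer. Note that $\delta'<1$. Suppose that reliable designs with
$MN\le K^{\delta'}$ exist for infinitely many $K$. By appending rows of ones
to $\mb A$, which the estimator ignores, we may take
$D=\lfloor K^{\delta'}\rfloor$. Let $q$ be the integer with
$(2q-2)\delta'<1<2q\delta'$. Part 1 of Theorem \ref{t:low} gives
$a\ge2q(1-\delta')$, and so
\[
\delta'\ge\max\Big\{\frac1{2q},1-\frac a{2q}\Big\}.
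\]
For Rician gains this contradicts $\delta'<\delta(a)$. For Gaussian gains,
part 2 forces $q=1$, and the same contradiction follows. Finally,
$M+N\ge2\sqrt{MN}$.

\end{document}
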